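\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{d}_{TV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf An exponentially accurate subsampled bootstrap for massive data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: Subsampled bootstraps save time by building each replicate from a small random subset of the data, at the price of an error that decays polynomially in the subset size. We determine the optimal trade-off for resampling a vector of $d$ sums. Suppose that the observations have leverage at most $L$. Then, however large the data set, order $L\log(d/\eps)$ observations are necessary and sufficient to draw a replicate within total variation distance $\eps$ of the Gaussian multiplier bootstrap, or of Efron's bootstrap with slightly jittered weights. The subsampled double bootstrap, in its Gaussian form, can need order $L\max(\sqrt d,1/\eps)$. The optimal method gives each sampled observation two random weights, one of which is a variance that may be negative. It uses no knowledge of the law it samples from, so it also simulates the true sampling distribution of a centered sum. This yields tests whose level error is exponentially small in the subset size, for arbitrary functions of the sum and in dimension almost as large as the sample size.

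\medskip
\noindent Keywords: Computational cost, Multiplier bootstrap, Sublinear algorithms, Total variation

\section{Introduction}

With a very large data set, computing an estimate once may be affordable while computing it several hundred times is not. This makes the bootstrap (Efron, 1979) hard to use, because every replicate touches a fixed fraction of the observations. Jordan (2013) asked whether a prescribed inferential accuracy can be guaranteed within a fixed time budget as the sample size $n$ grows. For resampling methods, the question becomes how many observations a replicate has to read.

The bag of little bootstraps (BLB) of Kleiner et al.\ (2014) draws a few subsets of size $b\ll n$ and resamples each of them many times. Sengupta, Volgushev and Shao (2016) proposed the subsampled double bootstrap (SDB), which draws a fresh subset for every replicate, and proved consistency of the resulting empirical process. They left open the best subset size under a time budget, the higher-order accuracy of the method, its extension to the wild bootstrap, and its use for p-values.

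Later work has addressed parts of this problem. Ma, Leng and Wang (2024) tune BLB and SDB by minimizing the mean squared error of variance estimates, and Chen and Peng (2021) study distributed versions. Lam (2022) and He, Lam and Yan (2026) reduce the number of replicates. The older technique of Richardson extrapolation (Bickel and Yahav, 1988; Bickel, G\"otze and van Zwet, 1997) removes leading error terms from an estimated distribution function. The error bounds in these papers are polynomial, and they concern particular procedures. To our knowledge, the best accuracy that any algorithm can give a replicate after reading $b$ observations has not been determined.

In this article we determine it for a vector of $d$ sums. The optimal error in total variation has the form $d\exp(-\Theta(b/L))$, where $L$ is the maximal leverage and is of order $d$ for balanced data. It is attained by a new procedure, the signed subsampled bootstrap (SSB). Since the guarantee is in total variation, it passes to every function of the sums, smooth or not. In fixed dimension and under Cram\'er's condition, $O(\log n)$ observations per replicate reproduce Efron's bootstrap to any polynomial order. By comparison, the second-order theory of BLB requires $b$ to be at least of order $\sqrt n$.

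The starting point is the feature that separates SDB from BLB. When each replicate has its own subset, no single subset needs to describe the data accurately. Only the average over subsets has to be right. Ordinary resampling weights cannot make full use of this, because the fluctuation of the subset covariance adds kurtosis. We cancel this effect to all orders by letting some sampled observations contribute negative variance. The subset then only has to be large enough for the total covariance to stay positive, which is a much weaker requirement than estimating it accurately.

Several ingredients have precedents. Products over a random number of observations are a standard way to estimate exponentials without bias (Beskos et al., 2006). Simulation from a law that cannot be learned at the same cost appears in Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), in sampling with stochastic oracles (Gopi, Lee and Liu, 2022), and in sample amplification (Axelrod et al., 2020). Ahn, Korattikara and Welling (2012) match second moments by subtracting an estimated minibatch covariance from injected Gaussian noise. Our weights come from stopping Brownian motion at a space-time barrier, as in Root (1969), and our analysis uses Lindeberg replacement and the matrix inequalities of Tropp (2012).

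Section 2 describes SSB for independent data, and Section 3 gives the upper and lower bounds and their consequences for inference. Section 4 treats time series, and Section 5 discusses limitations. All proofs are in the Appendix.

\section{SSB for independent data}

Let $X_1,\dots,X_n$ be independent, possibly nonrandom, vectors in $\R^d$ with finite second moments. Let $w,w_1,\dots,w_n$ be i.i.d.\ real variables, independent of them, with
\begin{equation}\label{eq:w}
\E[w_iX_i]=0,\qquad \E w^2=1,\qquad \E e^{|w|/2}\le 3 .
\end{equation}
The aim is to draw from the law $Q_n$ of $T_n=n^{-1/2}\sum_{i=1}^n w_iX_i$ while observing few of the $X_i$. Three cases are of interest.
\begin{itemize}
\item[(E)] \emph{Efron's bootstrap.} The $X_i$ are drawn uniformly from centered data $x_1,\dots,x_n$, and $w=1$.
\item[(M)] \emph{Multiplier or wild bootstrap.} Here $X_i=x_i$, and $w$ is for example normal, Rademacher or centered Poisson.
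\item[(P)] \emph{The true sampling distribution.} The $X_i$ are i.i.d.\ from an unknown population with mean zero, and $w=1$.
\end{itemize}
In (E) and (M) the data are fixed, and the full-sample fit used to center them is taken as given. Put $\Sigma=n^{-1}\sum_i\E X_iX_i'$, write $\Sigma^+$ for its pseudoinverse, and let $L\ge1$ satisfy
\begin{equation}\label{eq:L}
X_i'\Sigma^+X_i\le L\quad\text{almost surely, for all } i .
\end{equation}
For a data matrix, $L$ can be taken as $n$ times the largest diagonal entry of the hat matrix.

SSB keeps each index with probability $b/n$, where $0<b\le n$. It attaches a pair of weights $(\xi_i,v_i)$ to each kept index, and draws a normal vector with mean and covariance
\begin{equation}\label{eq:mV}
m=r^{-1/2}\sum_{i\text{ kept}}\xi_iX_i,\qquad V=r^{-1}\sum_{i\text{ kept}}v_iX_iX_i' .
\end{equation}
The scaling uses a small absolute constant $\alpha>0$, fixed in Lemma \ref{lem:weights}, through
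\[
p=\frac{\alpha}{4+\alpha},\qquad r=4pb,\qquad h=\sqrt{r/n}\le\sqrt\alpha .
\]

To see what the weights must do, ignore for a moment the requirement that $V$ be positive semidefinite. The characteristic function of the output then factorizes over $i$, and it equals that of $T_n$ if
\begin{equation}\label{eq:id}
\E\exp\Big(\im u\xi-\frac{vu^2}{2}\Big)=1+4p\,\psi_h(u),\qquad
\psi_h(u)=\frac{\E[e^{\im huw}-1-\im huw]}{h^2}.
\end{equation}
In the limit $h=0$ the right side is $1-2pu^2$. This is not a characteristic function on any neighborhood of zero, so $v$ must sometimes be negative. At the same time we need $\E v>0$, so that $V$ is positive semidefinite with high probability.

The following weights have $\E v>0$ and satisfy \eqref{eq:id} for $|u|\le1$. Let $\varphi_s$ be the $\N(0,s)$ density, write $\varphi=\varphi_1$, and define
\begin{align}
g(x)&=\varphi(x)+\frac4{h^2}\E\big[\varphi(x-hw)-\varphi(x)+hw\varphi'(x)\big]-\frac4\alpha\big[\varphi_{1+\alpha}(x)-\varphi(x)\big],\label{eq:g}\\
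f(\pm s)&=\int_0^\infty g(\pm x)\,k_x(s)\,dx,\qquad k_x(s)=\frac{x}{\sqrt{2\pi s^3}}\,e^{-(x-s)^2/(2s)},\quad s>0.\label{eq:f}
\end{align}
For $h=0$, the middle term of \eqref{eq:g} is read as $2\varphi''(x)$, and $\psi_0(u)=-u^2/2$. The function $g$ can be negative, but Lemma \ref{lem:weights} shows that $f$ is a probability density. Let $\nu$ be the law of
\[
(\xi,v)=\begin{cases}(0,\alpha)&\text{with probability }1-p,\\ (z,\,-1-|z|),\ \ z\sim f,&\text{with probability }p.\end{cases}
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1: one SSB replicate}\\[3pt]
\emph{Input:} access to $X_1,\dots,X_n$, the law of $w$, and the mean subset size $b$.\\
(i) Draw a Binomial$(n,b/n)$ number of distinct indices at random, and observe their $X_i$.\\
(ii) Draw independent weights $(\xi_i,v_i)\sim\nu$ for these indices.\\
(iii) Compute $m$ and $V$ from \eqref{eq:mV}.\\
\emph{Output:} $Z_b\sim\N(m,V)$ if $V\succeq0$, and $Z_b=0$ otherwise.}}
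\end{center}

The \emph{Gaussian version} of the algorithm takes a Poisson$(b)$ number of i.i.d.\ draws from a law $P$ in step (i), and uses $h=0$ in step (ii). We denote its output by $G_b$.

The law $\nu$ does not depend on the data. To sample from $f$, one can draw $x\sim\N(0,1)$, propose an inverse Gaussian variable with density $k_{|x|}$ and the sign of $x$, and apply rejection. Lemma \ref{lem:weights} gives acceptance probability $1/2$. The matrix computations take $O(bd^2+d^3)$ operations on average, the cost of one least squares fit on the subset.

\subsection{Comparison of SSB, SDB, BLB, and Bootstrap}

Table 1 compares the methods for the target $\N(0,\Sigma)$, which is the law of the Gaussian multiplier bootstrap. By \emph{Gaussian SDB} we mean the Gaussian version above with $r=b$ and $(\xi,v)=(0,1)$, that is, one draw of normal multipliers on a fresh subset. The second row concerns methods that, like BLB, rely on the law given the subset being accurate. It is the minimax rate for learning a centered normal law from normal data (Devroye, Mehrabian and Reddad, 2020). The last three rows are proved below.

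\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline Method & Observations read\\
\hline Bootstrap & $n$\\
\hline Learning the law from a subset & $\Omega(d^2/\eps^2)$\\
\hline Gaussian SDB & $\Omega(L\max\{\sqrt d,1/\eps\})$\\
\hline SSB & $O(L\log(d/\eps))$\\
\hline Any algorithm & $\Omega(L\log(d/\eps))$\\
\hline
\end{tabular}
\caption{Worst-case cost of total variation error $\eps\le1/4$, for large $n$.}
\end{table}

\section{Theory for independent data}

We write $\Lc(\cdot)$ for the law of a random vector, $*$ for convolution, and $\TV$ for total variation distance. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\begin{theorem}\label{th:main}
Assume \eqref{eq:w} and \eqref{eq:L}. For all $0<b\le n$ and $0<\tau\le1$,
\[
\TV\big(\Lc(Z_b)*\N(0,\tau\Sigma),\ Q_n*\N(0,\tau\Sigma)\big)\le Cd\,\big(e^{-cb/L}+\tau^{-1}e^{-c\tau n/L}\big).
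\]
\end{theorem}

\begin{theorem}\label{th:gauss}
Let $X\sim P$ and $\Sigma=\E XX'$, and suppose that $X'\Sigma^+X\le L$ almost surely. For all $b>0$,
\[
\TV\big(\Lc(G_b),\ \N(0,\Sigma)\big)\le Cd\,e^{-cb/L}.
\]
\end{theorem}

Some smoothing is needed in Theorem \ref{th:main} because $Q_n$ may be discrete, but very little is enough. The second term is at most $\eps$ once $\tau\ge CL\log(nd/\eps)/n$. In case (E), the smoothing amounts to adding an independent $\N(0,\tau)$ jitter to each resampling count. Theorem \ref{th:gauss} supplies this jitter without knowledge of $\Sigma$, so with independent runs $Z_b+\sqrt\tau G_b$ is a replicate of the jittered bootstrap.

Total variation cannot increase under a measurable map, so the bounds apply to every root that depends on the resample through $d$ sums. Examples are maxima of means, eigenvalues of covariance matrices, and the paired bootstrap for least squares, $F$-statistics and the lasso, where the sums are the entries of the Gram matrix. Taking the $x_i$ to be fitted scores gives the wild bootstrap for least squares coefficients and the score bootstrap of Kline and Santos (2012). No central limit theorem for the root is involved.

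The next result shows that no algorithm can do better.

\begin{theorem}\label{th:lower}
Let $24d\le L\le n$ and $b\le n/4$. Let the target be $\N(0,\Sigma)$, or $Q_n*\N(0,\tau\Sigma)$ in case (E) or (M) with any $\tau>0$. Consider any randomized algorithm that knows $n,d,L$ and reads at most $b$ of the vectors $x_1,\dots,x_n$, chosen adaptively. There is a centered data set satisfying \eqref{eq:L} on which the total variation distance between the law of its output and the target is at least
\[
\tfrac12\min\{1,\ d\,e^{-24b/L}\}.
\]
\end{theorem}

A binomial or Poisson count with mean $b$ exceeds $2b$ with probability at most $e^{-b/3}$, so SSB can be given a hard limit on the number of observations it reads. Hence, for $\eps\le1/4$ and $L\ge24d$, the optimal subset size is
\[
b\asymp L\log(d/\eps),
\]
as long as this is below a constant multiple of $n$. This holds for the Gaussian target, and for the jittered targets with $\tau$ as above. Ordinary weights fall short in both the dimension and the accuracy.

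\begin{proposition}\label{prop:sdb}
For every $L\ge d$ there is a law $P$ as in Theorem \ref{th:gauss} for which Gaussian SDB attains total variation error $\eps\le1/3$ only if $b\ge L\max\{\sqrt d,1/\eps\}/70$.
\end{proposition}

\begin{remark}
For the Gaussian multiplier bootstrap, $L$ can be replaced by $2d$ on every data set. Draw the index $i$ with probability $q_i\ge x_i'\Sigma^+x_i/(2nd)$, and apply Theorem \ref{th:gauss} to the law of $x_i/\sqrt{nq_i}$. Such probabilities can be computed once for all replicates (Drineas et al., 2012). Each replicate then reads $O(d\log(d/\eps))$ observations.
\end{remark}

In the classical setting of higher-order bootstrap theory, the jitter can be dropped.

\begin{theorem}\label{th:cramer}
Let $Y_1,Y_2,\dots$ be i.i.d.\ bounded vectors in $\R^d$ that satisfy Cram\'er's condition $\limsup_{|u|\to\infty}|\E e^{\im u'Y_1}|<1$. Consider case (E) with $x_i=Y_i-\bar Y_n$. There are constants $c,C>0$, depending on the law of $Y_1$, with the following property. Almost surely, for all large $n$ and all $b\le n$, the Prokhorov distance between $\Lc(Z_b)$ and $Q_n$, given the data, is at most $Ce^{-cb}$.
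\end{theorem}

Thus for any $A$, a subset of size $O(A\log n)$ gives a replicate that can be coupled to within $n^{-A}$ of Efron's, except on an event of probability $n^{-A}$.

Finally, Theorem \ref{th:main} applies to the population just as it does to the empirical distribution. Running SSB on held-out observations therefore avoids the statistical error of the bootstrap as well. Let $Y_1,\dots,Y_n$ be i.i.d., and let $b,S$ be positive integers with $n_0=n-(4S+2)b\ge n/2$. Split the last $n-n_0$ observations into $2S+1$ groups of size $2b$. On $S$ of the groups, run Algorithm 1 in case (P) with $n_0$ in place of $n$, obtaining $Z^{(1)},\dots,Z^{(S)}$. On the others run the Gaussian version, obtaining $G^{(0)},\dots,G^{(S)}$. Each run takes its draws in order from its group, and returns zero if the group is exhausted. Put
\[
U_0=n_0^{-1/2}\sum_{i=1}^{n_0}Y_i+\sqrt\tau\,G^{(0)},\qquad U_j=Z^{(j)}+\sqrt\tau\,G^{(j)},\quad 1\le j\le S .
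\]

\begin{theorem}\label{th:test}
Suppose that $Y_1$ has mean zero and covariance $\Sigma$, that $Y_1'\Sigma^+Y_1\le L$ almost surely, and that $0<\tau\le1$. Then $(U_0,\dots,U_S)$ is within total variation distance
\[
CSd\,\big(e^{-cb/L}+\tau^{-1}e^{-c\tau n/L}\big)
\]
of an i.i.d.\ sequence. In particular, for every measurable $F:\R^d\to\R$, the rank of $F(U_0)$ among $F(U_0),\dots,F(U_S)$, with ties broken at random, is uniform up to this error.
\end{theorem}

The rank gives a Monte Carlo p-value (cf.\ Hall, 1986) for the hypothesis $\E Y_1=0$. Applied to an estimating function at each candidate parameter value, it gives a confidence region with the same bound on coverage error.

This gives an affirmative answer to Jordan's question for such tests. With $d$ and $L$ fixed and $\tau=n^{-1/2}$, level error $\eps$ is guaranteed for all large $n$ by calibrating on $O(SL\log(Sd/\eps))$ observations. If instead $S$ is fixed, $L=O(d)$ and $d\log n=o(n)$, one can choose $b=\tau n=o(n)$ so that the error tends to zero for every $F$.

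The accuracy in level does not come at the expense of local power. Suppose that $Sb=o(n)$, that the error above tends to zero, and that the true law is at Hellinger distance $O(n^{-1/2})$ from a null law. The joint law of the held-out observations is then within $o(1)$ of its null law in total variation. The test therefore has the same limiting power as the infeasible test that draws the jitter and $U_1,\dots,U_S$ from their exact null distributions.

\section{SSB for time series data}

Let $Y_1,\dots,Y_n$ be a series in $\R^d$, and let $\ell$ be a block length with $n=k\ell$. Form the block sums $\ell^{-1/2}(Y_i+\dots+Y_{i+\ell-1})$ for $i\le n-\ell+1$, and center them at their average. The centered and normalized sum of the moving block bootstrap (K\"unsch, 1989) is $k^{-1/2}\sum_{j\le k}X_j$, where the $X_j$ are drawn uniformly from these centered block sums.

Theorem \ref{th:main} applies to this sum with $k$ in place of $n$, and with $L$ the leverage of the block sums. Theorem \ref{th:gauss} yields a normal vector whose covariance is the full-sample overlapping-block estimate of the long-run covariance. In both cases a replicate reads $O(\ell L\log(d/\eps))$ observations.

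These statements are conditional on the data, so they need neither stationarity nor mixing. Such assumptions matter only for the validity of the block bootstrap being reproduced. In particular, the block length can be chosen as it would be for the full sample.

\section{Discussion}

For statistics of finitely many sums, a subset large enough to approximate the covariance within a constant factor is already large enough to produce an almost exact replicate. The error is of the same order as the probability of missing some direction of the data altogether, up to the constant in the exponent. Theorem \ref{th:lower} shows that no algorithm avoids this event.

There are three limitations. First, SSB needs the vectors being summed, whereas SDB treats the estimator as a black box. For an estimator such as logistic regression, our results cover the score bootstrap and score tests, but not the bootstrap that refits the model. Second, choosing $b$ requires an upper bound on the leverage, which a small subset cannot certify. Third, the constants in the proofs are far from sharp, and we report no numerical experiments. Finding the weight law with the best constant in the exponent is the natural next step toward practical use.

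\section{Appendix: Proofs of theoretical results}

For a finite signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$, so that $\TV(\mu,\mu')=\|\mu-\mu'\|/2$. Convolution with a probability measure does not increase this norm. Throughout, $\N(m,V)$ denotes the \emph{zero measure} when $V$ is not positive semidefinite.

We use three facts about symmetric $d\times d$ matrices. The first is the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$. The other two are Lemma 3.4 and a consequence of Theorem 1.1 of Tropp (2012), for independent random matrices $W_i$:
\begin{gather}
\E\tr\exp\Big(\sum W_i\Big)\le\tr\exp\Big(\sum\log\E e^{W_i}\Big),\label{eq:lieb}\\
\PP\Big(\lambda_{\min}\Big(\sum W_i\Big)\le\frac a2\Big)\le d\,e^{-a/(8R)}\quad\text{if } 0\preceq W_i\preceq RI,\ \ \sum\E W_i=aI .\label{eq:chern}
\end{gather}

\subsection{The weights}

\begin{lemma}\label{lem:weights}
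There is an absolute constant $\alpha\in(0,1/64]$ such that the following hold for all $0\le h\le\sqrt\alpha$ and all $w$ with $\E w^2=1$ and $\E e^{|w|/2}\le3$.
\begin{itemize}
\item[(i)] The function $f$ is a probability density, and $f\le2f^*$, where $f^*$ is given by \eqref{eq:f} with $\varphi$ in place of $g$.
\item[(ii)] Under $\nu$, we have $\E v\ge2p$ and $\E e^{|v|/2}\le7$.
\item[(iii)] For each $K\ge0$ there is a signed measure $\nu_K$ on $\R\times[-1-K,\alpha]$ with $\|\nu-\nu_K\|\le8pe^{-K/2}$ and
\[
\int e^{\im u\xi-vu^2/2}\,d\nu_K=1+4p\,\psi_h(u)\qquad\text{for all }u\in\R .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\varphi'''(x)|+|\varphi_s^{(4)}(x)|\le Ce^{-2|x|}$ for $1\le s\le2$. By Taylor's formula and $2h\le1/4$, the middle term of \eqref{eq:g} differs from $2\varphi''(x)$ by at most
\begin{equation}\label{eq:taylor}
Ch\,e^{-2|x|}\,\E\big[|w|^3e^{2h|w|}\big]\le Ch\,e^{-2|x|}.
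\end{equation}
Since $\partial_s\varphi_s=\varphi_s''/2$, the function $(4/\alpha)(\varphi_{1+\alpha}-\varphi)$ differs from $2\varphi''$ by at most $C\alpha e^{-2|x|}$. The two copies of $2\varphi''$ cancel in \eqref{eq:g}, so we can fix $\alpha$ such that
\begin{equation}\label{eq:close}
|g(x)-\varphi(x)|\le\tfrac1{10}e^{-2|x|}.
\end{equation}
Taking Fourier transforms in \eqref{eq:g} gives
\begin{equation}\label{eq:ghat}
\int e^{\im ux}g(x)\,dx=e^{-u^2/2}\Big[1+4\psi_h(u)+\frac4\alpha\big(1-e^{-\alpha u^2/2}\big)\Big],
\end{equation}
and in particular $\int g=1$.

Let $B$ be a standard Brownian motion and $H_x=\inf\{s\ge0:|x+B_s|=s\}$. For $x\ne0$, this is the hitting time of zero by a Brownian motion with drift $-1$ started at $|x|$. It therefore has density $k_{|x|}$, with $\E H_x=|x|$ and $\E e^{H_x/2}=e^{|x|}$. Moreover $x+B_{H_x}=\operatorname{sgn}(x)H_x$. Hence $f$ is the density of the signed mixture $\int g(x)\Lc(x+B_{H_x})\,dx$, and $\int f=1$.

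(i) Put $D(x)=\varphi(x)-e^{-2x}/10$. The function $\varphi(x)e^{2x}$ is log-concave, exceeds $1/10$ at zero and tends to zero. So $D$ changes sign exactly once on $(0,\infty)$, from positive to negative, at some point $x_0$. For fixed $s$, $k_x(s)$ is a positive multiple of $xe^xe^{-x^2/(2s)}$. The last factor decreases in $x$, so
\[
\int_0^\infty D(x)\,xe^xe^{-x^2/(2s)}dx\ge e^{-x_0^2/(2s)}\int_0^\infty D(x)\,xe^x\,dx\ge e^{-x_0^2/(2s)}\Big(\varphi(0)-\frac1{10}\Big)>0 .
\]
Together with \eqref{eq:close}, this gives $|f-f^*|\le f^*$.

(ii) By \eqref{eq:close},
\[
\int|z|f(z)\,dz=\int|x|g(x)\,dx\le\sqrt{2/\pi}+\tfrac1{20}<1,\qquad \int|g(x)|e^{|x|}dx\le2e^{1/2}+\tfrac15<4 .
\]
Since $(1-p)\alpha=4p$, the first bound gives $\E v\ge4p-2p$. The second gives $\int e^{|z|/2}f(z)\,dz\le4$, and so $\E e^{|v|/2}\le4e^{1/2}<7$.

(iii) Define
\[
\nu_K=(1-p)\,\delta_{(0,\alpha)}+p\int g(x)\,\Lc\big(x+B_{H_x\wedge K},\ -1-(H_x\wedge K)\big)\,dx ,
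\]
so that $\nu_\infty=\nu$. By Markov's inequality,
\[
\|\nu-\nu_K\|\le2p\int|g(x)|\,\PP(H_x>K)\,dx\le8pe^{-K/2}.
\]
The martingale $\exp\{\im u(x+B_s)+u^2s/2\}$ is bounded on $[0,K]$, so its mean at time $H_x\wedge K$ is $e^{\im ux}$. Therefore
\[
\int e^{\im u\xi-vu^2/2}\,d\nu_K=(1-p)e^{-\alpha u^2/2}+p\,e^{u^2/2}\int e^{\im ux}g(x)\,dx .
\]
By \eqref{eq:ghat} and $1-p=4p/\alpha$, the right side is $1+4p\psi_h(u)$. Letting $K\to\infty$, with $e^{H_x/2}$ as dominating variable, also gives \eqref{eq:id} for $|u|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The claim is trivial if $\Sigma=0$. Otherwise, the $X_i$ lie in the range of $\Sigma$, and the algorithm commutes with invertible linear maps of that space. We may therefore assume that $\Sigma=I$, after lowering $d$ if necessary. Then $|X_i|^2\le L$ and $\sum_i\E|X_i|^2=nd$.

Let $\chi_i$ be the indicator that $i$ is kept. These are independent Bernoulli$(b/n)$ variables. Put
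\[
a_i=\chi_i\xi_iX_i/\sqrt r,\qquad J_i=\chi_iv_iX_iX_i'/r .
\]
For $A\subset\{1,\dots,n\}$, let $m_A=\sum_Aa_i$, $V_A=\sum_AJ_i$ and $\Sigma_A=n^{-1}\sum_A\E X_iX_i'$. Let $Q_A$ be the law of $n^{-1/2}\sum_Aw_iX_i$.

The first lemma shows that the negative variances rarely accumulate.

\begin{lemma}\label{lem:ruin}
There is an absolute constant $c_1>0$ such that, with $\theta=c_1b/L$, the following hold for every $A$.
\begin{itemize}
\item[(i)] For $y>0$, the probability that some partial sum of $(J_i)_{i\in A}$, taken in a fixed order, has an eigenvalue below $-y$ is at most $de^{-\theta y}$.
\item[(ii)] If $\Sigma_A\succeq I/4$, then $\PP(V_A\not\succeq I/32)\le de^{-\theta/32}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:weights}(ii), there is an absolute $\eta\in(0,1/4]$ with $\eta\,\E[v^2e^{|v|/4}]\le2p$. Set $\theta=\eta r/L$. The eigenvalues of $\theta J_i$ are at most $\eta|v_i|$ in modulus, and $e^{-z}\le1-z+z^2e^{|z|}/2$. Hence
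\[
e^{-\theta J_i}\preceq I+\frac{\theta\chi_i}{r}\Big(-v_i+\frac\eta2v_i^2e^{|v_i|/4}\Big)X_iX_i' .
\]
Taking expectations, and using $\E v\ge2p$ and $r=4pb$, we obtain
\[
\E e^{-\theta J_i}\preceq I-\frac{\theta}{4n}\E X_iX_i'\preceq I .
\]
By Golden--Thompson, $\tr\exp(-\theta\sum J_i)$ is then a nonnegative supermartingale along the partial sums, with initial value $d$. Its maximal inequality gives (i).

For (ii), use \eqref{eq:lieb} and $\log M\preceq M-I$ to get $\E\tr e^{-\theta V_A}\le\tr e^{-\theta\Sigma_A/4}\le de^{-\theta/16}$. Markov's inequality completes the proof.
\end{proof}

The second lemma shows that, in the presence of additional Gaussian noise, the SSB terms can be exchanged for the true summands.

\begin{lemma}\label{lem:swap}
Let $\Gamma\succeq\gamma I$ be nonrandom, with $0<\gamma\le1$. For every $A$ and every $0<b\le n$,
\[
\big\|\E\,\N(m_A,\Gamma+V_A)-Q_A*\N(0,\Gamma)\big\|\le Cd\,\gamma^{-1}e^{-c\gamma b/L}.
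\]
\end{lemma}

\begin{proof}
The left side is at most $2$, so we may assume $\gamma r\ge2L$. Put $K(x)=\gamma r/(2|x|^2)-1$, with $K(0)=\infty$. Then $K(X_i)\ge0$.

\emph{One summand.} Fix a vector $z$ and a matrix $M\succeq\gamma I/2$. We have
\[
\E\,\N(z+a_i,M+J_i)=\Big(1-\frac bn\Big)\N(z,M)+\frac bn\,\E\int\N\Big(z+\frac{\xi X_i}{\sqrt r},\ M+\frac{vX_iX_i'}{r}\Big)\,d\nu .
\]
Let $\mu$ be the finite signed measure obtained by replacing $\nu$ with $\nu_{K(X_i)}$ on the right. On the support of $\nu_{K(X_i)}$ we have $v|X_i|^2/r\ge-\gamma/2$, so every covariance that appears is positive semidefinite. By Lemma \ref{lem:weights}(iii), the Fourier transform of $\mu$ at $t$ is
\[
e^{\im t'z-t'Mt/2}\Big[1+\frac{4pb}{n}\,\E\psi_h\Big(\frac{t'X_i}{\sqrt r}\Big)\Big]=e^{\im t'z-t'Mt/2}\;\E e^{\im w_it'X_i/\sqrt n}.
\]
Here we used $4pb/n=h^2$, $h/\sqrt r=n^{-1/2}$ and $\E[w_iX_i]=0$. Thus $\mu=Q_{\{i\}}*\N(z,M)$, and
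\begin{equation}\label{eq:step}
\big\|\E\,\N(z+a_i,M+J_i)-Q_{\{i\}}*\N(z,M)\big\|\le\delta_i:=\frac{2re^{1/2}}{n}\,\E\exp\Big(-\frac{\gamma r}{4|X_i|^2}\Big).
\end{equation}
Since $e^{-y}\le y^{-1}e^{-y/2}$ for $y>0$,
\[
\sum_{i=1}^n\delta_i\le\frac{8e^{1/2}}{\gamma n}\,e^{-\gamma r/(8L)}\sum_{i=1}^n\E|X_i|^2\le\frac{14d}{\gamma}\,e^{-\gamma r/(8L)} .
\]

\emph{All summands.} Relabel so that $A=\{1,\dots,k\}$, and let $m_j,V_j$ be the partial sums of the $a_i$ and $J_i$. Define
\[
R_j=Q_{\{j+1,\dots,k\}}*\N(m_j,\Gamma+V_j),\qquad \zeta=\min\{j:\lambda_{\min}(V_j)<-\gamma/2\},
\]
with $\min\emptyset=\infty$. Each $R_j$ is a random measure of mass at most one, and we must bound $\|\E R_k-R_0\|$. The event $\{\zeta\ge j\}$ is determined by the first $j-1$ terms, and on it $\Gamma+V_{j-1}\succeq\gamma I/2$. Conditioning on those terms and applying \eqref{eq:step} gives
\[
\|\E R_{\zeta\wedge k}-R_0\|\le\sum_{j=1}^k\big\|\E\big[1\{\zeta\ge j\}(R_j-R_{j-1})\big]\big\|\le\sum_{j=1}^k\delta_j .
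\]
Finally, $\|\E R_k-\E R_{\zeta\wedge k}\|\le2\PP(\zeta<k)\le2de^{-\theta\gamma/2}$ by Lemma \ref{lem:ruin}(i).
\end{proof}

We now let each half of the subset supply the Gaussian noise for the other half. Assign each index independently and uniformly to one of two sets $A$ and $B$. By \eqref{eq:chern} with $a=1/2$ and $R=L/n$, both $\Sigma_A\succeq I/4$ and $\Sigma_B\succeq I/4$ hold except with probability $2de^{-n/(16L)}$. If this number is at least one, the theorem is trivial because $b\le n$. Otherwise, fix such a partition.

Let $(\tilde m_A,\tilde V_A)$ be constructed like $(m_A,V_A)$, but with $b$ replaced by $n$ throughout, including in $r$, $h$ and $\nu$. Both pairs are independent of $(m_B,V_B)$. Consider the measures
\begin{align*}
\mu_0&=\E\,\N(m_A+m_B,\ V_A+V_B), & \mu_1&=Q_A*\E\,\N(m_B,V_B),\\
\mu_2&=\E\,\N(\tilde m_A+m_B,\ \tilde V_A+V_B), & \mu_3&=Q_B*\E\,\N(\tilde m_A,\tilde V_A).
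\end{align*}
Each of the following four differences has norm at most $Cde^{-cb/L}$.
\begin{itemize}
\item $\Lc(Z_b)-\mu_0$. Its norm is $\PP(V_A+V_B\not\succeq0)$, and Lemma \ref{lem:ruin}(ii) applies.
\item $\mu_0-\mu_1$. Condition on $(m_B,V_B)$. When $V_B\succeq I/32$, apply Lemma \ref{lem:swap} to $A$ with $\Gamma=V_B$ and $\gamma=1/32$. Lemma \ref{lem:ruin}(ii) bounds the probability of the complementary event.
\item $\mu_2-\mu_1$. Argue in the same way, using Lemma \ref{lem:swap} with $n$ in place of $b$.
\item $\mu_2-\mu_3$. Condition on $(\tilde m_A,\tilde V_A)$, and apply the two lemmas in the same way, now exchanging the terms in $B$ with $\Gamma=\tilde V_A$.
\end{itemize}
Hence $\|\Lc(Z_b)-\mu_3\|\le Cde^{-cb/L}$. Since $\mu_3$ does not depend on $b$, we also have
\begin{equation}\label{eq:bn}
\|\Lc(Z_b)-\Lc(Z_n)\|\le Cde^{-cb/L}.
\end{equation}

It remains to compare $\mu_3$ with $Q_n$. The measure $\mu_3*\N(0,\tau I)$ differs in norm from $Q_B*\E\,\N(\tilde m_A,\tau I+\tilde V_A)$ by at most $\PP(\tilde V_A\not\succeq0)\le de^{-cn/L}$. Apply Lemma \ref{lem:swap} with $\Gamma=\tau I$ and $n$ in place of $b$. It shows that the latter measure is within $Cd\tau^{-1}e^{-c\tau n/L}$ of
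\[
Q_B*Q_A*\N(0,\tau I)=Q_n*\N(0,\tau I).
\]
Adding the errors proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:gauss}}

Apply Theorem \ref{th:main} with $X_i$ i.i.d.\ from $P$, with Rademacher $w$, and with $\tau=n^{-1/2}$. Let $n\to\infty$ with $b$ fixed. The subset size converges in total variation to Poisson$(b)$. By \eqref{eq:taylor}, $g$ converges in $L^1$ to its version with $h=0$, and hence so does $f$. Therefore $\Lc(Z_b)*\N(0,\tau\Sigma)$ converges weakly to $\Lc(G_b)$. By the central limit theorem, $Q_n*\N(0,\tau\Sigma)$ converges weakly to $\N(0,\Sigma)$. The second term of the bound tends to zero, and $\TV$ is lower semicontinuous under weak convergence. \hfill$\Box$

\subsection{Proofs of Theorem \ref{th:lower} and Proposition \ref{prop:sdb}}

For the theorem, let $k$ be the smallest even integer with $k\ge n/L$. Then $k\le3n/L$ and $dk\le n/8$. Let $\mathcal D$ be a uniformly random ordering of the data set that contains $k/2$ copies of each of the coordinate vectors $\pm e_1,\dots,\pm e_d$, with all other observations zero. Obtain $\mathcal D^j$ from $\mathcal D$ by replacing the copies of $\pm e_j$ with zero. All these data sets are centered and have leverage at most $n/k\le L$. Let $\eps$ be the largest error of the algorithm over this finite family.

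Let $E_j$ be the set of vectors whose $j$th coordinate, and no other, is zero. These sets are disjoint. The target for $\mathcal D^j$ gives $E_j$ probability one, and the target for $\mathcal D$ gives $\bigcup_jE_j$ probability zero.

Run the algorithm on $\mathcal D$ and on $\mathcal D^j$ with the same internal randomness. Given this randomness and $\mathcal D^j$, the replaced positions form a uniform $k$-subset of the at least $n/2$ zero positions of $\mathcal D^j$. Since $b\le n/4$, the run on $\mathcal D^j$ misses all of them with conditional probability at least
\[
(1-4k/n)^b\ge(1-12/L)^b\ge e^{-24b/L}.
\]
In that case the two runs coincide. Hence the output on $\mathcal D$ lies in $E_j$ with probability at least $(1-\eps)e^{-24b/L}$. Summing over $j$ gives $\eps\ge d(1-\eps)e^{-24b/L}$, which proves the theorem.

For the proposition, let $P$ put mass $1/(2L)$ on each of $\pm\sqrt Le_j$ and the remaining mass at zero, so that $\Sigma=I$. Put $\kappa=b/L$. The coordinates $Z_j$ of the Gaussian SDB output are independent. Each is conditionally $\N(0,N_j/\kappa)$, where $N_j$ is Poisson$(\kappa)$. Since $\PP(Z_1=0)=e^{-\kappa}$, an error $\eps\le1/3$ forces $\kappa\ge1$. Using $1-e^{-x}\le x-x^2/3$ on $[0,1]$, we get
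\[
\Delta:=\E\cos Z_1-e^{-1/2}=\exp\{-\kappa(1-e^{-1/(2\kappa)})\}-e^{-1/2}\ge\frac{e^{-1/2}}{12\kappa}\ge\frac1{20\kappa}.
\]
Thus $\eps\ge\Delta/2\ge1/(40\kappa)$. Moreover, $\sum_j\cos Z_j$ has variance at most $d$ under both the output law and the target, and its means differ by $d\Delta$. Chebyshev's inequality at the midpoint gives $1/3\ge1-8/(d\Delta^2)\ge1-3200\kappa^2/d$. Hence $\kappa\ge\sqrt d/70$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:cramer}}

Here constants may depend on the law of $Y_1$. Cram\'er's condition implies that its covariance is nonsingular. So almost surely, for large $n$, the eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, and $L$ can be taken to be a constant. By \eqref{eq:bn}, it suffices to treat $b=n$. Let $\Delta(t)$ be the difference between the characteristic functions of $Z_n$ and $T_n$.

Theorem \ref{th:main} with $\tau=1$ gives $|\Delta(t)|\le Ce^{-cn}e^{t'\Sigma t/2}$. Thus $|\Delta(t)|\le Ce^{-cn}$ for $|t|\le a\sqrt n$, with a small constant $a>0$. For $|t|\ge a\sqrt n$, Lemma \ref{lem:ruin}(ii) gives
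\[
|\E e^{\im t'Z_n}|\le e^{-t'\Sigma t/64}+Ce^{-cn}\le Ce^{-cn}.
\]

Let $\phi$ and $\phi_n$ be the population and empirical characteristic functions of the $Y_i$. Then $|\E e^{\im t'T_n}|=|\phi_n(t/\sqrt n)|^n$, and Cram\'er's condition gives $\rho:=\sup_{|u|\ge a}|\phi(u)|<1$. Both $\phi$ and $\phi_n$ have a fixed Lipschitz constant. Apply Hoeffding's inequality on a grid of small fixed mesh in $\{|u|\le e^{\beta n}\}$, which has $O(e^{d\beta n})$ points. For small $\beta>0$, the Borel--Cantelli lemma shows that almost surely, for large $n$, $|\phi_n(u)|\le(1+\rho)/2$ whenever $a\le|u|\le e^{\beta n}$. Altogether, $|\Delta(t)|\le Ce^{-cn}$ for all $|t|\le e^{\beta n}$.

Take $\sigma=e^{-\beta'n}$ with $0<\beta'<\beta$, and convolve both laws with $\N(0,\sigma^2I)$. By Fourier inversion, the resulting densities differ by at most $C\sigma^{-d}e^{-cn}$, since frequencies beyond $e^{\beta n}$ contribute a doubly exponentially small amount. The smoothed $Q_n$ has mass $O(\sigma^2)$ outside the ball of radius $1/\sigma$. The smoothed laws are therefore within total variation distance $C\sigma^{-2d}e^{-cn}+C\sigma^2$. Each convolution moves a law by $O(\sqrt\sigma)$ in Prokhorov distance. For small $\beta'$, all these terms are exponentially small in $n$. \hfill$\Box$

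\subsection{Proof of Theorem \ref{th:test}}

Extend each group by an unlimited supply of independent observations. This changes the outcome with probability at most $(2S+1)e^{-b/3}$. The sum over the first $n_0$ observations and the $2S+1$ runs are independent. By Theorem \ref{th:gauss}, replacing each $G^{(j)}$ with an exact $\N(0,\Sigma)$ vector changes the joint law by at most $(S+1)Cde^{-cb/L}$.

After this replacement, $U_0$ has law $Q_{n_0}*\N(0,\tau\Sigma)$. By Theorem \ref{th:main} and $n_0\ge n/2$, each other $U_j$ is within $Cd(e^{-cb/L}+\tau^{-1}e^{-c\tau n/L})$ of the same law. Total variation is subadditive over independent coordinates, which proves the first claim. The second holds because, in an i.i.d.\ sequence with ties broken at random, the rank of each term is uniform. \hfill$\Box$

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

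Ahn, S., A. Korattikara, and M. Welling (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{International Conference on Machine Learning}.

Axelrod, B., S. Garg, V. Sharan, and G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. \emph{International Conference on Machine Learning}.

Beskos, A., O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society, Series B} 68, 333--382.

Bickel, P. J., F. G\"otze, and W. R. van Zwet (1997). Resampling fewer than $n$ observations: Gains, losses, and remedies for losses. \emph{Statistica Sinica} 7, 1--31.

Bickel, P. J. and J. A. Yahav (1988). Richardson extrapolation and the bootstrap. \emph{Journal of the American Statistical Association} 83, 387--393.

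Chen, S. X. and L. Peng (2021). Distributed statistical inference for massive data. \emph{Annals of Statistics} 49, 2851--2869.

Devroye, L., A. Mehrabian, and T. Reddad (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electronic Journal of Statistics} 14, 2338--2361.

Drineas, P., M. Magdon-Ismail, M. W. Mahoney, and D. P. Woodruff (2012). Fast approximation of matrix coherence and statistical leverage. \emph{Journal of Machine Learning Research} 13, 3475--3506.

Efron, B. (1979). Bootstrap methods: Another look at the jackknife. \emph{Annals of Statistics} 7, 1--26.

Gopi, S., Y. T. Lee, and D. Liu (2022). Private convex optimization via exponential mechanism. \emph{Conference on Learning Theory}.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. \emph{Annals of Statistics} 14, 1453--1462.

He, S., H. Lam, and Y. Yan (2026). Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

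Jordan, M. I. (2013). On statistics, computation and scalability. \emph{Bernoulli} 19, 1378--1390.

Keane, M. S. and G. L. O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation} 4, 213--219.

Kleiner, A., A. Talwalkar, P. Sarkar, and M. I. Jordan (2014). A scalable bootstrap for massive data. \emph{Journal of the Royal Statistical Society, Series B} 76, 795--816.

Kline, P. and A. Santos (2012). A score based approach to wild bootstrap inference. \emph{Journal of Econometric Methods} 1, 23--41.

K\"unsch, H. R. (1989). The jackknife and the bootstrap for general stationary observations. \emph{Annals of Statistics} 17, 1217--1241.

Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

Ma, Y., C. Leng, and H. Wang (2024). Optimal subsampling bootstrap for massive data. \emph{Journal of Business and Economic Statistics} 42, 174--186.

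Nacu, \c{S}. and Y. Peres (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15, 93--115.

Root, D. H. (1969). The existence of certain stopping times on Brownian motion. \emph{Annals of Mathematical Statistics} 40, 715--718.

Sengupta, S., S. Volgushev, and X. Shao (2016). A subsampled double bootstrap for massive data. \emph{Journal of the American Statistical Association} 111, 1222--1232. arXiv:1508.01126.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.

\endgroup
\end{document}
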